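# How far the spin glass picture of the McCulloch-Pitts neuron extends: all temperatures, with an optimal remainder for discrete synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Györgyi and Reimann found that, at high temperature, a neuron with $N$ synapses and $\alpha N$ patterns reduces to a multi-$p$-spin glass. We determine the range and the accuracy of this reduction, for Gaussian patterns in the thermodynamic limit. Suppose that the error measure takes values in $[0,1]$ and that the couplings range over at most $e^{\sigma N}$ unit vectors. Then the two free energies per synapse differ by at most an absolute constant times $\sigma$, at every load and every temperature, zero included. For arbitrary priors on the sphere and error measures of total variation at most one, the difference is $O(\ln\alpha)$ at large load. For error counting with a nonzero margin we prove lower bounds, one at high temperature and one in the ground state of a constructed example, which show that the order $\sigma$ cannot be improved. As an application, the minimal error of the spherical neuron at zero margin is $\frac12-c_*\alpha^{-1/2}+O(\alpha^{-1}\ln\alpha)$, where $c_*\approx1.0907$ is given in closed form.

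*Keywords:* pattern storage, spin glasses, replica symmetry breaking, Gaussian approximation

## I. Introduction and Overview

### A. Introduction

Beyond its capacity, a single model neuron is a glassy system. In Györgyi's theory [1] its equilibrium is described by an order parameter function (OPF) $x(q)$, which enters the free energy through Parisi's nonlinear partial differential equation (PDE). In general this equation has to be treated numerically.

There is one important exception, found in [2] and developed in Sections VI E and VII A 8 of [1]. Let the inverse temperature $\beta$ tend to zero and the load $\alpha$ grow, with $\gamma=\alpha\beta^2$ fixed. Then the energy term becomes linear in $x(q)$, and the neuron turns into the Gaussian multi-$p$-spin glass of Nieuwenhuizen [3]. The free energy per synapse consists of a trivial term of order $\alpha$, a spin glass term of order $\sqrt\alpha$, and a remainder of order one.

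This is an expansion in $\beta$, so it says nothing about the ground state, where the storage problem is posed. It is natural to ask how far the temperature may be lowered, and at what cost in accuracy.

We show that it may be lowered to zero. For bounded error measures and discrete synapses the remainder stays of order one, and this order is optimal. For spherical synapses and error measures of bounded variation, at most a factor $\ln\alpha$ is lost. The reason is that the expansion of the PDE is controlled by the function $\beta x(q)$. When the load is large, a bound on the entropy forces this function to be small in a suitable norm, even if $\beta$ is of order one.

### B. Overview

Section II reviews earlier work, and Section III defines the model and states the results. Section IV estimates the nonlinear part of Parisi's term for an arbitrary bounded potential. Section V interpolates between the neuron and the spin glass and bounds the OPF along the way. Sections VI and VII apply these tools to discrete and to spherical synapses. The results quoted from spin glass theory are stated in the Appendix.

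## II. Neurons, Spin Glasses, and Gaussian Approximation

### A. The neuron beyond capacity

The statistical mechanics of storage with errors goes back to Gardner and Derrida [4]. Stojnic [5] proved that their replica symmetric result is a bound, and Montanari and Zhou [6] characterized what message passing algorithms achieve. Variational formulas for the spherical and the Ising neuron at positive temperature have recently been obtained [7]. We do not use those formulas, and our comparison is not restricted to those two priors.

At zero margin the ground state energy is equivalent to the Rademacher complexity of linear classifiers, a connection explored with replicas in [8]. Empirical process theory gives the order $\alpha^{-1/2}$ of that quantity and of the related discrepancy of half-spaces; see [9] for the proportional regime. The constant $c_*$ below is what the solution of [1,2] suggests for $\gamma\to\infty$. That it describes the ground state of the neuron requires an exchange of limits, which our results justify with an error bound.

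### B. Gaussian approximation of maxima

The usual method replaces the patterns one by one with Gaussian fields and expands to third order. If there are $e^{\sigma N}$ configurations, this gives an error of order $\alpha\beta^2$. Passing to the ground state costs $\sigma/\beta$, so the best choice of $\beta$ leaves $\alpha^{1/3}\sigma^{2/3}$. This is the exponent found for suprema of empirical processes [10] and for diluted spin glasses of large connectivity [11].

A refined replacement argument [12] has a rate corresponding to $\alpha^{1/4}$. The nearly optimal rates of [13] require a nondegeneracy of the covariance matrix, which is not assumed here. These theorems concern distributions and hold at finite size. Our result concerns expectations in the thermodynamic limit, and in that setting it removes the power of $\alpha$ altogether.

We retain the one-by-one replacement, but evaluate each step exactly by means of Panchenko's ultrametricity theorem [14]. To estimate the result we use martingales of bounded mean oscillation, a standard tool for equations with a quadratic gradient term [15]. The new ingredients are Lemmas 1 and 3.

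## III. Statistical Mechanics of Pattern Storage

### A. The model

The patterns $\mathbf S^\mu$, $\mu=1,\dots,M=\lfloor\alpha N\rfloor$, are independent standard Gaussian vectors in $\mathbb R^N$, with the desired outputs absorbed into their signs. The coupling vector $\mathbf J$ has unit length, and the local stabilities are $\Delta^\mu=\mathbf S^\mu\cdot\mathbf J$. The prior $w_N$ is a nonrandom probability measure on the unit sphere. The spherical prior is uniform on the sphere, and the Ising prior is uniform on $\{\pm N^{-1/2}\}^N$.

For a Borel error measure $V:\mathbb R\to[0,1]$, the free energy per synapse at temperature $T=1/\beta$ is

$$f_N=-\frac1{\beta N}\,\mathbb E\ln\int \exp\Big(-\beta\sum_{\mu}V(\Delta^\mu)\Big)\,dw_N(\mathbf J). \tag{3.1}$$

At $T=0$ it is $N^{-1}\mathbb E\inf\sum_\mu V(\Delta^\mu)$, the infimum being taken over the support of $w_N$.

### B. The associated spin glass

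Put $h=1-V$ and let $z$ be standard Gaussian. Decompose $h=\bar h+\sum_{p\ge1}h_p$, where $h_p$ is a multiple of the $p$-th Hermite polynomial, and set

$$W_p=\mathbb E\,h_p(z)^2,\qquad W(q)=\sum_{p\ge1}W_p\,q^p .$$

This is the function $W$ of [1] without its constant term. In particular $W(1)\le\frac14$.

Let $U(\mathbf J)$ be the centered Gaussian field with covariance $W(\mathbf J\cdot\mathbf J')$, which is also the covariance of $h(\mathbf S\cdot\mathbf J)$. The spin glass free energy $f_N^{\rm SG}$ is defined by (3.1), with $\sum_\mu V(\Delta^\mu)$ replaced by $M(1-\bar h)-\sqrt M\,U(\mathbf J)$.

For error counting, $V(y)=\theta(\kappa-y)$, one has [1]

$$W'(q)=\frac{e^{-\kappa^2/(1+q)}}{2\pi\sqrt{1-q^2}} . \tag{3.2}$$

### C. Results

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every Borel $V:\mathbb R\to[0,1]$, every $\alpha>0$ and every $T\ge0$.*

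*(a) If $w_N$ is supported on at most $e^{\sigma N}$ points, then*
$$\limsup_{N\to\infty}|f_N-f_N^{\rm SG}|\le C\sigma .$$

*(b) If $V$ has total variation at most $1$ and $\alpha\ge2$, then for arbitrary priors*
$$\limsup_{N\to\infty}|f_N-f_N^{\rm SG}|\le C\ln\alpha .$$

The next theorem shows that no bound tending to zero with $1/\alpha$ is possible, and that the linear dependence on $\sigma$ is the true one for small $\sigma$.

**Theorem 2.** *Let $V(y)=\theta(\kappa-y)$ with $\kappa\ne0$. There are positive constants $c,\gamma_0,\sigma_0,\alpha_0$, depending only on $\kappa$, such that the following holds for $\alpha\ge\alpha_0$.*

*(a) For the spherical or the Ising prior and $0<\gamma=\alpha\beta^2\le\gamma_0$,*
$$\liminf_{N\to\infty}|f_N-f_N^{\rm SG}|\ge c\gamma .$$

*(b) For every $0<\sigma\le\sigma_0$ there are priors supported on $\lfloor e^{\sigma N}\rfloor$ Ising vectors such that, at $T=0$,*
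$$\liminf_{N\to\infty}|f_N-f_N^{\rm SG}|\ge c\sigma .$$

For the application, let $\varepsilon_N$ be the expected minimum, over the sphere, of the fraction of patterns with $\Delta^\mu<0$. Let $d_N$ be the expected supremum, over all affine half-spaces, of the absolute difference between the fraction of patterns in the half-space and its Gaussian measure.

**Theorem 3.** *Let*
$$c_*=\frac1{\sqrt{2\pi}}\left(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\right)\approx1.0907 .$$
*For $\alpha\ge2$ and an absolute constant $C$,*
$$\limsup_{N\to\infty}\Big|\varepsilon_N-\frac12+\frac{c_*}{\sqrt\alpha}\Big|\le\frac{C\ln\alpha}{\alpha},\qquad
\limsup_{N\to\infty}\Big|d_N-\frac{c_*}{\sqrt\alpha}\Big|\le\frac{C\ln\alpha}{\alpha}.$$

Below, $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in the proof of Theorem 2, where they may depend on $\kappa$.

## IV. The Parisi Term Beyond the Small Field Expansion

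### A. The remainder

An OPF $x$ is the distribution function of a probability measure on $[0,1]$. We use the scaled OPF $\xi=\beta x$, so that $d\xi$ has total mass $\beta$. Define $F[h,\xi]=\phi(0,0)$, where

$$\partial_t\phi+\tfrac12\phi''+\tfrac12\xi(t)\,\phi'^2=0,\qquad \phi(1,y)=h(y). \tag{4.1}$$

Primes on fields denote derivatives in $y$. The field $\beta\phi$ solves Parisi's PDE with initial condition $\beta h$. For general $x$ and Borel $h$, the functional is defined by continuity, as in Appendix A 2. Put

$$m_p=\int(1-q^p)\,d\xi(q)=\int_0^1\xi(q)\,pq^{p-1}dq,\qquad I=\sum_{p\ge1}W_p\,m_p^2,$$

$$\mathcal R[h,\xi]=F[h,\xi]-\bar h-\frac12\sum_{p\ge1}W_p\,m_p .$$

The last sum equals $\int_0^1\xi W'$. Thus $\mathcal R$ is exactly what the small field expansion of [1] leaves out.

**Lemma 1.** *There are absolute constants $C_0$ and $m_*\in(0,\frac12]$ such that, if $0\le h\le1$ and $\xi\le m$ on $[0,1)$, where $0<m\le m_*$, then*

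$$|\mathcal R|\le C_0\,I . \tag{4.2}$$

*Moreover, with $k_3=\mathbb E(h(z)-\bar h)^3$ and $\eta=\int_0^1(1-\xi/m)\,W'\,dq$,*

$$\big|\mathcal R-\tfrac16k_3m^2\big|\le C_0\,m^2\,(m+\sqrt\eta\,). \tag{4.3}$$

The rest of this section proves the lemma. By continuity we may assume that $\xi$ is a step function, not identically zero on $[0,1)$, and that $h$ has bounded derivatives of all orders. Then $0\le\phi\le1$, and the $y$-derivatives of $\phi$ are bounded.

### B. Two martingale inequalities

Let $B_t$, $0\le t\le1$, be a Brownian motion starting at zero. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Unmarked time integrals run over $[0,1]$.

Call an adapted process $g_t$ *$K$-bounded* if $\mathbb E[\int_\tau^1g_t^2dt\mid\mathcal F_\tau]\le K^2$ for all stopping times $\tau$. For such $g$ and any adapted $e$,

$$\Big\|\int|g_te_t|\,dt\Big\|\le CK\Big(\mathbb E\int e_t^2\,dt\Big)^{1/2}. \tag{4.4}$$

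Indeed, Fefferman's inequality [15] states that $\mathbb E\int|ge|\le\sqrt2K\,\mathbb E(\int e^2)^{1/2}$. For $Z\ge0$ in $L^2$, apply it with $e_t\,\mathbb E[Z|\mathcal F_t]$ in place of $e_t$. The Cauchy-Schwarz and Doob inequalities then bound $\mathbb E[Z\int|ge|]$ by $\|Z\|$ times the right side of (4.4).

Next, let $X_t=X_0+\int_0^te\,dB$, where $X_0$ is nonrandom. For a nonrandom weight $\omega\ge0$, put $\Omega(t)=\int_t^1\omega$. Then

$$\Big\|\int\omega X^2dt\Big\|\le2\Omega(0)X_0^2+C\Big\|\int\Omega\,e^2dt\Big\| . \tag{4.5}$$

This is the fourth-moment Burkholder-Davis-Gundy inequality for the martingale $\tau\mapsto(X_{t\wedge\tau}-X_0)_{t\in[0,1]}$. That martingale takes values in the Hilbert space $L^2(\omega\,dt)$ and has quadratic variation $\int\Omega e^2dt$.

### C. The fields along Brownian motion

Let $u$ solve (4.1) with $\xi=0$. Along $(t,B_t)$, the field $u$ and its $y$-derivatives are martingales. The Hermite expansion gives

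$$\mathbb E\,[\partial_y^ju(t,B_t)]^2=W^{(j)}(t),\qquad j\ge1 . \tag{4.6}$$

Define

$$a_t=u'(t,B_t),\qquad v_t=\phi'(t,B_t),\qquad b_t=v_t-a_t,\qquad Y=\frac12\int\xi v^2dt .$$

By Itô's formula, $h(B_1)=F+\int v\,dB-Y$, and also $h(B_1)=\bar h+\int a\,dB$. Hence

$$Y=F-\bar h+\int b\,dB,\qquad \mathbb E\int b^2dt\le\|Y\|^2 . \tag{4.7}$$

Taking the expectation of $Y$ and using $\mathbb Ea_t^2=W'(t)$, we obtain

$$\mathcal R=\mathbb E\int\xi\,ab\,dt+\frac12\,\mathbb E\int\xi\,b^2dt . \tag{4.8}$$

The processes $a$, $v$, $b$ and $(1-t)u'''(t,B_t)$ are all $2$-bounded, for the following reasons.

- For $a$, the conditional integral is a conditional variance of $h(B_1)$, so it is at most $\frac14$.
- The drift of $\phi(t,B_t)^2\in[0,1]$ is $(1-\xi\phi)v^2\ge v^2/2$. So the conditional integral for $v$ is at most $2$, and the claim for $b$ follows by the triangle inequality.
- Condition on $\mathcal F_\tau$ and apply (4.6) to $z\mapsto h(B_\tau+\sqrt{1-\tau}\,z)$, whose covariance function we call $\widetilde W$. The conditional integral for $(1-t)u'''$ equals $\int_0^1(1-r)^2\widetilde W'''(r)\,dr=2\sum_{p\ge3}\widetilde W_p\le\frac12$.

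We also need the two weights

$$D(t)=\int_t^1\xi(r)\,dr\ \le\ \Lambda(t)=\int_t^1\xi(r)\frac{dr}r=\int\min\Big(\ln\frac1t,\ln\frac1q\Big)d\xi(q).$$

Since $\min(1,p\ln\frac1q)\le2(1-q^p)$, we have $p\Lambda(t)\le2m_p(1+p\ln\frac1t)$. Substituting $t^p$, or $t^{p-2}$ for $p\ge3$, as the integration variable gives

$$\sum_pW_p\,p^2\int\Lambda^2\,d(t^p)\le20\,I,\qquad \int D^2\,W'''\,dt\le100\,I . \tag{4.9}$$

### D. The size of the remainder

We first estimate $Y$. Apply (4.5) to $X=a$ with weight $\xi$, and then to $X=u''$ with weight $D$. Since $\int_t^1D\le(1-t)D(t)$, this gives

$$\Big\|\int\xi a^2dt\Big\|\le C\,D(0)(W_1+W_2)+C\Big\|\int(1-t)D\,u'''^2dt\Big\| .$$

The first term is at most $C\sqrt I$, because $D(0)=m_1\le m_2$. For the second, use (4.4) with $g=(1-t)u'''$ and $e=Du'''$. By (4.6) and (4.9) it too is at most $C\sqrt I$.

Now $Y\le\int\xi a^2+m\int b^2$, and $\|\int b^2\|\le C\|Y\|$ by (4.4) and (4.7). Hence $\|Y\|\le C\sqrt I+Cm\|Y\|$. The variable $Y$ is bounded, so for $m_*$ small enough

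$$\|Y\|\le C\sqrt I . \tag{4.10}$$

In particular, the second term of (4.8) is at most $CmI$.

For the first term of (4.8), introduce $\ell_t=B_tu'(t,B_t)-t\,u''(t,B_t)$. This is a martingale with $\ell_0=0$ and $\mathbb E\ell_t^2=\sum_pp^2W_pt^p$. Gaussian integration by parts gives

$$\mathbb E[a_tb_t]=t^{-1}\,\mathbb E\big[\ell_t\,(\phi-u)(t,B_t)\big].$$

By Itô's formula, $(\phi-u)(t,B_t)=\frac12\mathbb E[\int_t^1\xi v^2\mid\mathcal F_t]$. Therefore

$$\mathbb E\int\xi ab\,dt=\frac12\,\mathbb E\int\xi(r)v_r^2\,\zeta_r\,dr,\qquad \zeta_r=\int_0^r\xi(t)\,\ell_t\,\frac{dt}t .$$

The integrals converge at zero because $\|\ell_t\|=O(\sqrt t)$.

Let $L_t=\int_0^t\Lambda\,d\ell$. By (4.9), $\|L_1\|^2\le20I$. For $r<1$, two integrations by parts give

$$\zeta_r=\int_0^r\Big(1-\frac{\Lambda(r)}{\Lambda(t)}\Big)dL_t=\int_0^rL_t\;d_t\Big(\frac{\Lambda(r)}{\Lambda(t)}\Big).$$

The last measure is nonnegative and has mass at most one, so $|\zeta_r|\le\sup_t|L_t|$. Doob's inequality and (4.10) now yield

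$$\Big|\mathbb E\int\xi ab\,dt\Big|\le\mathbb E\big[Y\sup_t|L_t|\big]\le CI .$$

This proves (4.2).

### E. The leading coefficient

Since $m_p\le m$, we have $\|Y\|\le Cm$. So the second term of (4.8) is $O(m^3)$. By (4.7), the first term equals $\mathbb E[Y\int\xi a\,dB]$, and $\|\int\xi a\,dB\|\le m$.

By (4.4), the difference $Y-\frac12\int\xi a^2=\frac12\int\xi b(a+v)$ has norm $O(m^2)$. Thus

$$\mathcal R=\frac12\,\mathbb E\Big[\int\xi a^2dt\int\xi a\,dB\Big]+O(m^3).$$

Both factors have norm $O(m)$. Replacing $\xi$ by $m$ changes each of them by at most $Cm\sqrt\eta$ in norm, by (4.4) and the Itô isometry respectively. Finally, Itô's formula for the cube of $\int a\,dB=h(B_1)-\bar h$ gives $\mathbb E[\int a^2dt\int a\,dB]=k_3/3$. This proves (4.3). ∎

## V. Interpolation Between the Neuron and the Spin Glass

### A. Replacing one pattern

Fix $0<\beta<\infty$, and let $U_1,\dots,U_M$ be independent copies of $U$. Put

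$$H_k(\mathbf J)=\sum_{\mu\le k}\big(h(\Delta^\mu)-\bar h\big)+\sum_{\mu>k}U_\mu(\mathbf J),\qquad P_k=\mathbb E\ln\int e^{\beta H_k}dw_N .$$

Then

$$f_N^{\rm SG}-f_N=\frac{P_M-P_0}{\beta N}. \tag{5.1}$$

Add to the exponent the perturbation $\Pi_{\mathbf u}$ of Appendix A 1. This changes each $P_k$ by $O(N^{3/4})$, uniformly in its parameter $\mathbf u$. Let $\langle\cdot\rangle_+$ be the Gibbs average for the exponent $\beta H_k+\Pi_{\mathbf u}$, and let $\langle\cdot\rangle$ be the average with the $k$-th term deleted. Then

$$P_k-P_0=\sum_{j\le k}\mathbb E_{\mathbf u}\,\delta(N,j,\mathbf u)+o(N),$$

where

$$\delta(N,k,\mathbf u)=\mathbb E\ln\langle e^{\beta(h(\Delta^k)-\bar h)}\rangle-\mathbb E\ln\langle e^{\beta U_k}\rangle .$$

By Jensen's inequality, $|\delta|$ is bounded in terms of $\beta$ alone.

Call a sequence of triples $(N,k,\mathbf u)$ with $N\to\infty$ *admissible* if $k/M$ converges and the law of the overlap array under $\mathbb E\langle\cdot\rangle$ converges to one that satisfies the Ghirlanda-Guerra identities. An admissible sequence has a limiting OPF $x$. By Appendix A 2, $\delta\to\beta\mathcal R[h,\beta x]$ along it.

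**Lemma 2.** *If $r_-\le\mathcal R[h,\beta x]\le r_+$ for every admissible sequence, then uniformly in $k$,*
$$k\beta r_--o(N)\le P_k-P_0\le k\beta r_++o(N).$$

*Proof.* Suppose that $\mathbb E_{\mathbf u}\delta(N,k_N,\mathbf u)\ge\beta r_++2\epsilon$ for infinitely many $N$. Since $\delta$ is bounded, $\delta\ge\beta r_++\epsilon$ on a set of $\mathbf u$ whose probability is bounded away from zero. By Appendix A 1 and Markov's inequality, we can choose $\mathbf u_N$ in this set so that the defects of the identities tend to zero. Compactness then gives an admissible subsequence, a contradiction. The lower bound is proved in the same way. ∎

### B. The entropy bounds the order parameter

Fix the absolute constants $\lambda=\max(8C_0,1/m_*)$ and $\beta_0=1/\lambda$.

**Lemma 3.** *If $w_N$ is supported on at most $e^{\sigma N}$ points and $\beta\le\beta_0$, then $I\le128\,\sigma/\alpha$ along every admissible sequence.*

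*Proof.* The numbers $m_p$ are those of the limiting OPF, so they are nonrandom. We use them to construct an observable, and compare its Gibbs average with its maximum.

Suppose first that $\lim k/M\le\frac12$, and put $n=M-k$. Write $U_\mu=\sum_pU_{\mu,p}$, with independent components of covariance $W_p(\mathbf J\cdot\mathbf J')^p$. The Gaussian field

$$A=\sum_{\mu>k}\sum_pm_pU_{\mu,p}$$

has variance $nI$. Let $q_{12}$ denote the overlap of two replicas. Gaussian integration by parts gives

$$\mathbb E\langle A\rangle=n\sum_pW_pm_p\,\beta\,\mathbb E\langle1-q_{12}^p\rangle=n(I+o(1)).$$

On the other hand, $\mathbb E\max A\le\sqrt{2nI\sigma N}$, the maximum being taken over the support. Hence $I\le4\sigma/\alpha$.

Suppose now that $\lim k/M>\frac12$. Let $\mathcal T_qh(y)=\mathbb E\,h(qy+\sqrt{1-q^2}\,z)$ and define

$$g=\lambda\int(h-\mathcal T_qh)\,d\xi(q)=\lambda\sum_pm_ph_p .$$

Then $\mathbb Eg(z)=0$, $\mathbb Eg(z)^2=\lambda^2I$ and $|g|\le\lambda\beta\le1$.

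The function $h-g$ is a convex combination of $h$ and the $\mathcal T_qh$, so it takes values in $[0,1]$. Its coefficients are $(1-\lambda m_p)^2W_p$, where $0\le\lambda m_p\le1$. Applying (4.2) to both $h$ and $h-g$, we find

$$F[h,\xi]-F[h-g,\xi]\ge\frac12\sum_pW_pm_p\big(1-(1-\lambda m_p)^2\big)-2C_0I\ge\frac{\lambda I}4 . \tag{5.2}$$

Jensen's inequality gives

$$\beta\langle g(\Delta^k)\rangle_+\ge\ln\langle e^{\beta h(\Delta^k)}\rangle-\ln\langle e^{\beta(h-g)(\Delta^k)}\rangle .$$

By (5.2) and Appendix A 2, it follows that $\liminf\mathbb E\langle g(\Delta^k)\rangle_+\ge\lambda I/4$.

The first $k$ patterns enter $\langle\cdot\rangle_+$ symmetrically. Also, $\mathbb Ee^{sg(z)}\le e^{s^2\lambda^2I}$ for $0<s\le1$. Bounding a maximum by a sum of exponentials therefore gives

$$\mathbb E\langle g(\Delta^k)\rangle_+\le\frac1k\,\mathbb E\max_{\mathbf J}\sum_{\mu\le k}g(\Delta^\mu)\le\frac{\sigma N}{sk}+s\lambda^2I .$$

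With $s=1/(8\lambda)$ we obtain $\lambda I/4\le16\lambda\sigma/\alpha+\lambda I/8$, which is the claim. ∎

## VI. The Neuron: Discrete Synapses

### A. The upper bound at all temperatures

For $\beta\le\beta_0$, Lemmas 1–3 give, uniformly in $k$,

$$|P_k-P_0|\le128\,C_0\,\beta\sigma N+o(N). \tag{6.1}$$

By (5.1), this is Theorem 1(a) in that range of temperatures.

Now let $\beta_0<\beta\le\infty$, and let $H$ be either $H_0$ or $H_M$. On the support of the prior put $\widetilde H(\mathbf J)=H(\mathbf J)+\beta^{-1}\ln w_N(\{\mathbf J\})$. For every $\beta'\in[\beta_0,\infty]$,

$$0\le\frac1{\beta'}\ln\sum_{\mathbf J}e^{\beta'\widetilde H(\mathbf J)}-\max\widetilde H\le\frac{\sigma N}{\beta_0}.$$

The choice $\beta'=\beta$ gives the original system. The choice $\beta'=\beta_0$ gives the system at inverse temperature $\beta_0$ with prior proportional to $w_N^{\beta_0/\beta}$, up to a normalizing constant that is the same for $H_0$ and $H_M$. Estimate (6.1) applies to the latter system, and the passage between the two costs at most $2\sigma/\beta_0$. This proves Theorem 1(a). ∎

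### B. A ground state that attains the bound

We prove Theorem 2(b). Here $h$ is an indicator function, and $k_3=\bar h(1-\bar h)(1-2\bar h)\ne0$ because $\kappa\neq0$.

Put $\rho=3\sqrt\sigma$, and take $\sigma_0$ so small that $\rho\le\frac12$. By Hoeffding's inequality and a union bound, for large $N$ there are $\lfloor e^{\sigma N}\rfloor$ Ising vectors whose mutual overlaps are at most $\rho$ in absolute value. Let $w_N$ be uniform on them. We first work at $\beta=\beta_0$.

Along an admissible sequence, $\xi$ is constant on $[\rho,1)$, with value

$$m=\lim\beta\,\mathbb E\langle\mathbf 1\{\mathbf J^1\ne\mathbf J^2\}\rangle .$$

We claim that for $\alpha\ge\alpha_0$,

$$c\sqrt{\sigma/\alpha}\le m\le C\sqrt{\sigma/\alpha}. \tag{6.2}$$

The upper bound follows from Lemma 3, because $m_p\ge(1-\rho)m$.

For the lower bound we estimate the energy in two ways. For the $k$-th pattern, the difference $\langle h\rangle_+-\langle h\rangle$ is the covariance of $h$ and $e^{\beta h}$ under $\langle\cdot\rangle$, divided by $\langle e^{\beta h}\rangle$. It is therefore at most $C\beta\langle\mathbf 1\{\mathbf J^1\ne\mathbf J^2\}\rangle$. Also $\mathbb E\langle h\rangle=\bar h$, and the other patterns contribute equally by symmetry.

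Each Gaussian term satisfies $\mathbb E\langle U_\mu\rangle_+=\beta\,\mathbb E\langle W(1)-W(q_{12})\rangle_+$, and the density of $\langle\cdot\rangle_+$ with respect to $\langle\cdot\rangle$ is at most $e^\beta$. Together these estimates give

$$\mathbb E\langle H_k\rangle_+\le(Cm+o(1))M .$$

In the other direction, convexity in $\beta$ gives $\beta\,\mathbb E\langle H_k\rangle_+\ge P_k-o(N)$. By Sudakov's minoration,

$$P_0\ge\beta\sqrt M\,\mathbb E\max U-\sigma N\ge\big(c\beta\sqrt{\alpha\sigma}-\sigma\big)N .$$

With (6.1) this yields $Cm\alpha\ge c\sqrt{\alpha\sigma}-C\sigma$, and (6.2) follows.

In (4.3) we have $\eta\le W(\rho)\le\rho$. For $\sigma_0$ small and $\alpha_0$ large, the remainder $\mathcal R$ thus has the sign of $k_3$, and

$$|\mathcal R|\ge|k_3|m^2/12\ge c\sigma/\alpha .$$

Lemma 2 gives the required lower bound at $\beta=\beta_0$.

It remains to show that both systems are already frozen at this temperature. Take $k=1$ or $k=M$. Every sequence of sizes has an admissible subsequence, for a suitable choice of $\mathbf u$. Along it, two replicas coincide with probability tending to $1-m/\beta_0$, which is at least $\frac12$ if $\alpha_0$ is large. So with probability bounded away from zero, some configuration has Gibbs weight at least $\frac14$.

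On that event, the logarithm of the unnormalized partition sum is within $\ln4$ of the largest exponent. Both variables have variance $O(N)$, by the Efron-Stein and Gaussian Poincaré inequalities. Their expectations therefore differ by $O(\sqrt N)$. Removing the perturbation and restoring the deleted term changes each expectation by $o(N)$.

Hence, in both models, the free energy at $\beta_0$ equals the ground state energy plus $\sigma/\beta_0+o(1)$. This constant cancels in $f_N-f_N^{\rm SG}$, and Theorem 2(b) follows. ∎

## VII. The Neuron: Spherical Synapses

### A. Reduction to a finite set

We prove Theorem 1(b). Put $\epsilon=\alpha^{-2}$, and move every $\mathbf J$ to a nearest point of an $\epsilon$-net of the sphere with at most $(3/\epsilon)^N$ points. Theorem 1(a) applies to the image of the prior, with $\sigma=\ln(3\alpha^2)$. It suffices to show that the expected supremum of the change in either Hamiltonian is at most $CN\ln\alpha$.

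Up to an additive constant, $V$ is a signed mixture, of total weight at most one, of the indicators of $\{y>t\}$ and $\{y\ge t\}$. Fix one such indicator. By (3.2), its values at $\mathbf S\cdot\mathbf J$ and $\mathbf S\cdot\mathbf J'$ differ with probability at most $\arccos(\mathbf J\cdot\mathbf J')/\pi\le|\mathbf J-\mathbf J'|$.

Let $Z$ be the expected maximum, over pairs with $|\mathbf J-\mathbf J'|\le\epsilon$, of the number of patterns for which these values differ. By Sauer's lemma, at most $\mathcal N=(eM/(N+1))^{2(N+1)}$ sets of patterns arise in this way. Symmetrization and the maximal inequality for Rademacher sums give

$$Z\le M\epsilon+2\sqrt{2Z\ln\mathcal N}.$$

Therefore $Z\le2M\epsilon+8\ln\mathcal N\le CN\ln\alpha$. Integrating over the mixture gives the bound for the neuron.

For the spin glass,

$$\mathbb E\big(U(\mathbf J)-U(\mathbf J')\big)^2\le\mathbb E\,|V(\mathbf S\cdot\mathbf J)-V(\mathbf S\cdot\mathbf J')|\le|\mathbf J-\mathbf J'| . \tag{7.1}$$

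Thus $U$ has a continuous version. Dudley's entropy bound shows that the expected maximal change of $\sqrt M\,U$ is at most $C\sqrt{MN\epsilon\ln(1/\epsilon)}\le CN$. This proves Theorem 1(b). ∎

### B. The high temperature limit

We prove Theorem 2(a). Let $E(\mathbf J)$ be the exponent defining $\langle\cdot\rangle$, and let $\mathcal K$ be the relative entropy of this Gibbs measure with respect to the prior. By Jensen's inequality,

$$\mathcal K\le\ln\int e^{2E}dw_N-2\ln\int e^{E}dw_N .$$

The expectation of the last logarithm is nonnegative, because $E$ is centered. Each pattern or Gaussian copy contributes a factor at most $e^{\beta^2/2}$ to $\mathbb Ee^{2E}$. Thus $\mathbb E\mathcal K\le\gamma N/2+o(N)$.

For both priors and every unit vector $\mathbf J'$, we have $\int e^{N(\mathbf J\cdot\mathbf J')^2/4}dw_N(\mathbf J)\le\sqrt2$. The entropy inequality then gives $\mathbb E\langle q_{12}^2\rangle\le2\gamma+o(1)$.

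Apply (4.3) with $m=\beta$. Here $\eta=\int W\,dx\le\int q\,dx\le\sqrt{2\gamma}$. For $\gamma_0$ small and $\alpha\ge1$, the remainder $\mathcal R$ therefore has the sign of $k_3$, and $|\mathcal R|\ge|k_3|\beta^2/12$. Lemma 2 proves Theorem 2(a), with the lower bound $|k_3|\gamma/12$. ∎

### C. The ground state of the special error measure

For $V(y)=\theta(-y)$ we have $W(q)=\arcsin(q)/2\pi$. By Theorem 1(b), the first assertion of Theorem 3 follows from

$$\lim_{N\to\infty}N^{-1/2}\,\mathbb E\max_{|\mathbf J|=1}U(\mathbf J)=c_* . \tag{7.2}$$

Since $W'(1)=\infty$, the formula of Appendix A 3 does not apply directly. Let $W_{[P]}$ be the Taylor polynomial of $W$ of degree $P$. By (7.1), the discarded field has squared increments of mean at most $\min(|\mathbf J-\mathbf J'|,\,4\sum_{p>P}W_p)$. By Dudley's bound, its expected maximum divided by $\sqrt N$ tends to zero as $P\to\infty$, uniformly in $N$. So we must show that $\inf_D\mathcal Q[W_{[P]},D]\to c_*$.

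Put $q_0=1/\sqrt2$. Then $W'(q)\ge q/\pi$, with equality at $q_0$, and $W''(q_0)=1/\pi$. Every nonnegative nonincreasing $D$ is a mixture of indicators of intervals starting at zero. It follows that

$$W'(0)D(0)+\int_0^{q_0}W''D\,dq\ge\frac1\pi\int_0^{q_0}D\,dq .$$

The same holds for $W_{[P]}$, up to a factor tending to one that does not depend on $D$. Apply the arithmetic-geometric mean inequality separately on $[0,q_0]$ and $[q_0,1]$. Monotone convergence gives

$$\liminf_{P\to\infty}\inf_D\mathcal Q[W_{[P]},D]\ge\frac{q_0}{\sqrt\pi}+\int_{q_0}^1\sqrt{W''(q)}\,dq . \tag{7.3}$$

For the reverse inequality, take $D=\sqrt\pi$ on $[0,q_0]$ and

$$D=(W'')^{-1/2}=\sqrt{2\pi}\,q^{-1/2}(1-q^2)^{3/4}\quad\text{on }[q_0,1).$$

This function is continuous and nonincreasing. It is also concave, because on $(q_0,1)$

$$\frac{D''}{D}=\frac34\left(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\right)\le0 .$$

We have $\mathcal Q[W_{[P]},D]\le\mathcal Q[W,D]$, and the latter equals the right side of (7.3). The substitution $t^4=(1-q^2)/q^2$ evaluates that expression as

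$$\frac1{\sqrt{2\pi}}\left(1+2\int_0^1\frac{dt}{1+t^4}\right)=c_* .$$

This proves (7.2).

For the discrepancy, note that $d_N\ge\frac12-\varepsilon_N$. For the upper bound, complementation reduces the problem to the excess of the empirical measure over the Gaussian measure of the sets $\{\mathbf S\cdot\mathbf J\ge\kappa\}$. At a cost of at most $1/\alpha$, we may restrict $\kappa$ to a finite grid of Gaussian quantiles that does not depend on $N$.

By (3.2) and the Sudakov-Fernique inequality, $\mathbb E\max U$ is largest at $\kappa=0$. The constant in Theorem 1(b) does not depend on $\kappa$. So for each grid point the expected maximal excess is at most $c_*/\sqrt\alpha+C\ln\alpha/\alpha+o(1)$. These finitely many maxima concentrate, by the bounded difference inequality. This proves Theorem 3. ∎

## VIII. Conclusions and Outlook

The multi-$p$-spin glass of [1,2] describes the heavily loaded neuron down to its ground state. For bounded error measures and discrete synapses, the accuracy found at high temperature persists at all temperatures, and Theorem 2 shows that its order cannot be improved in general.

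The constant $c_*$ also measures the importance of replica symmetry breaking. Its first term, $1/\sqrt{2\pi}$, equals the improvement over chance that the Hebb rule achieves. The second term, about 63% of the total, comes from the interval $[q_0,1)$ on which the symmetry is broken continuously.

Several questions remain. We do not know whether the logarithm in Theorems 1(b) and 3 is necessary, and our lower bound at $T=0$ concerns a constructed prior, not the sphere. The proof gives no rate of convergence in $N$. It also does not cover unbounded error measures, such as those of the perceptron and adatron rules.

## Appendix A: Results Quoted from Spin Glass Theory

### 1. The Ghirlanda-Guerra identities

Let $G_p$ be independent centered Gaussian fields with covariance $(\mathbf J\cdot\mathbf J')^p$, and let $u_p$ be independent and uniform on $[1,2]$. Put

$$\Pi_{\mathbf u}=N^{3/8}\sum_{p\ge1}2^{-p}u_pG_p .$$

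Suppose that the perturbed log partition function has variance $O(N)$, uniformly for $0\le u_p\le3$. In Section V this holds, uniformly in $k$, by the Efron-Stein and Gaussian Poincaré inequalities. Then, for every $p\ge1$, $n\ge2$ and bounded function $\psi$ of the overlaps of $n$ replicas, the defect

$$\Big|\,\mathbb E\langle\psi\,q_{1,n+1}^p\rangle-\frac1n\mathbb E\langle\psi\rangle\,\mathbb E\langle q_{12}^p\rangle-\frac1n\sum_{l=2}^n\mathbb E\langle\psi\,q_{1l}^p\rangle\Big|$$

tends to zero on average over $\mathbf u$. This is Theorem 3.2 of the book [14], whose proof applies to any prior on the unit sphere. It suffices to consider monomials $\psi$. The countably many defects can then be combined into one weighted sum.

### 2. Evaluation of one cavity term

A limiting overlap array that satisfies these identities is nonnegative and ultrametric. Its law is determined by the distribution function $x$ of $q_{12}$ and depends continuously on it. When $x$ is a step function, it is the law arising from a Ruelle cascade [14, Chap. 2].

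Consequently, for a fresh pattern $\mathbf S$ and a fresh field $U$,

$$\mathbb E\ln\langle e^{\beta h(\mathbf S\cdot\mathbf J)}\rangle\to\beta F[h,\beta x],\qquad \mathbb E\ln\langle e^{\beta U}\rangle\to\frac{\beta^2}2\int_0^1xW'\,dq .$$

Indeed, both left sides are continuous functionals of the law of the array [14, Sec. 1.3], and on a cascade they are given by Parisi's recursion. This also shows that $F$ is continuous in $x$.

Replacing $h$ by another $[0,1]$-valued function $\tilde h$ changes the first left side by at most $\beta e^\beta\,\mathbb E|h(z)-\tilde h(z)|$. The statement therefore extends from smooth to Borel $h$, and $F$ is continuous in $h$ uniformly in $x$.

### 3. The spherical ground state

Let $W$ be a polynomial with nonnegative coefficients and $W(0)=0$. Then [16]

$$\lim_{N\to\infty}N^{-1/2}\,\mathbb E\max_{|\mathbf J|=1}U=\inf_D\mathcal Q[W,D],$$

$$\mathcal Q[W,D]=\frac12\left[W'(0)D(0)+\int_0^1\Big(W''D+\frac1D\Big)dq\right].$$

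The infimum runs over positive, nonincreasing, concave functions on $[0,1)$. By rotational invariance, the linear term of $W$ acts as an external field of squared strength $W'(0)$.
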